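# MINIMAX LIMITS OF POST-PROCESSING AN SGD TRAJECTORY ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging the checkpoints of SGD suppresses noise. Extrapolating from them removes initialization error but amplifies noise. We ask how accurate the returned model can be when it is an arbitrary function of the trajectory. We work with quadratics of curvature in $[\mu,L]$, additive IID noise, and prescribed learning rates and batch sizes. When the worst case includes all dimensions, fixed signed weights are exactly minimax. We then find sharp asymptotics for rates at most $1/L$ with sum $M$. The signal-to-noise ratio $S$ tends to infinity with $\log S=o(LM)$, under a mild condition on sample allocation. Put $\tau=\lim\mu M/\log S$. In high dimension, the optimal error exponent is a cycloid in $\tau$. Convex averaging cannot reach the statistical error before $\tau=1$, whereas the threshold for the best output is $2/\pi$. Above it, for constant rates and batches and unrestricted dimension, the minimax risk is asymptotic to the statistical error divided by $1-2/(\pi\tau)$. In dimension $d\sim\delta\log S$, feedback lowers the threshold to exactly $\frac2\pi(\sum_{j\in\mathbb Z}e^{-\pi^2\delta j^2})^{-2}$, and constrained Anderson extrapolation attains it. For $\mu=0$, unrestricted dimension and initial distance $D$, the minimax risk is asymptotic to $\pi D^2/(16M\log S)$.

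## 1 INTRODUCTION

A training run leaves a sequence of checkpoints from which one model must be built. Averaging is the standard choice. It reaches the statistical error once a burn-in period has removed the initialization error (Polyak & Juditsky, 1992; Jain et al., 2018). Anonymous (2026) found the exact minimax value of convex checkpoint averaging on quadratics. That paper leaves larger output sets and feedback in small dimension open.

Convex weights use only part of the information in a trajectory. Without noise, extrapolation from gradient descent iterates attains the accelerated Chebyshev rate (Anderson, 1965; Scieur et al., 2016). It recovers the minimizer exactly once there are more updates than dimensions. Its weights can be exponentially large, so these facts say little about noisy runs. We therefore ask how much of the burn-in any use of the checkpoints can remove, and how the answer depends on dimension.

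We answer both questions for quadratics with additive IID noise. Our first result holds at every finite horizon. The others concern stable learning rates in the high signal-to-noise regime (3). Our contributions are:

- **The exact value of arbitrary outputs.** Over all dimensions, no function of the trajectory improves on the best fixed signed weights (Theorem 1).
- **Sharp laws in high dimension.** The optimal error exponent traces a cycloid, and the shortest burn-in is $2/\pi$ times that of averaging (Theorem 2). We also find the leading constant after burn-in for constant rates and batches, and the leading constant without strong convexity (Theorem 3).
- **The burn-in threshold as a function of dimension.** Feedback shortens the burn-in by the square of a theta function of $d/\log S$. One convex program attains this threshold (Theorem 4).

### 1.1 Related work

Anonymous (2026, Theorem 1) shows that adaptive convex weights have the minimax value of fixed ones. Our Theorem 1 reuses its common adversary and noise replication. We add a reflection argument of the kind used in oracle lower bounds (Nemirovsky, 1992). Most of our work lies in evaluating the resulting value and in treating finite dimension.

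The closest upper bounds concern regularized nonlinear acceleration (Scieur et al., 2016; 2017) and its constrained form (Barré et al., 2022). They bound the error through Chebyshev problems with a penalty or constraint on the coefficients. Our estimator (8) is a variant of the constrained scheme. To our knowledge, the sharp asymptotics below and the matching bounds for all outputs are new.

Luner & Grimmer (2025) and *Terminal and Periodic Extrapolation* (2026) quantify simple extrapolation for noiseless smooth convex problems. Grimmer & Shen (2026) find the exact last-iterate risk of short-step SGD on smooth convex problems. These results fix the form of the output.

Our lower bounds use the duality between linear estimators and two-point tests (Donoho, 1994). Polyanskiy et al. (2017) combine that duality with complex analysis for population recovery. Trefethen (2020) uses harmonic measure to quantify noisy analytic continuation. The finite-dimensional threshold relies on Zolotarev's rational functions (Wachspress, 1963; Beckermann & Townsend, 2017).

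## 2 Setting and scope

**Instances and trajectories.** Fix $0\le\mu<L$ and $D,\sigma>0$. An instance has objective

$$F(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad \mu I\preceq H\preceq LI,\qquad\|x^*\|\le D.$$

Its sample noises are IID and centered, with covariance trace at most $\sigma^2$. Given positive rates $\gamma_t$ and batch sizes $B_t$, SGD runs

$$x_0=0,\qquad x_{t+1}=x_t-\gamma_t\big(\nabla F(x_t)+\xi_t\big),\qquad0\le t<T,\tag{1}$$

where $\xi_t$ is the mean of $B_t$ fresh sample noises.

**Outputs and risk.** An *output* is any measurable, possibly randomized function $\widehat x$ of $x_0,\dots,x_T$. It may use the class parameters and the schedule. It receives no loss values and makes no further queries. Let $V_d$ be the minimax value of $\mathbb EF(\widehat x)$ over instances of dimension at most $d$. Put $V_\infty=\sup_dV_d$.

**The asymptotic regime.** Define

$$M=\sum_t\gamma_t,\qquad N=\sum_tB_t,\qquad S=\frac{D\sqrt N}{M\sigma},\qquad\chi=\frac N{M^2}\sum_t\frac{\gamma_t^2}{B_t}\ge1.\tag{2}$$

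Theorems 2–4 concern any sequence of settings in which

$$0<\gamma_t\le1/L,\qquad S\to\infty,\qquad\log S=o(LM),\qquad\log\chi=o(\log S).\tag{3}$$

With equal batches, $\chi$ is bounded for constant, linear-decay and cosine schedules. It is $O(\log T)$ for inverse-root rates.

When $\mu>0$, we also assume

$$\mu M/\log S\to\tau\in(0,\infty).\tag{4}$$

Conditions (3) and (4) imply $L/\mu\to\infty$. The *statistical error* is $V_{\rm stat}=\sigma^2/(2\mu N)$, the risk of the sample-mean estimator when $H=\mu I$ is known. Under (4) it equals $(D^2/M)S^{-2+o(1)}$.

## 3 An exact minimax characterization

Write $p_{s,t}(\lambda)=\prod_{k=s}^{t-1}(1-\gamma_k\lambda)$ and $p_t=p_{0,t}$. For real weights with $\sum_tw_t=1$, put

$$a(\lambda)=\sum_tw_tp_t(\lambda),\qquad b_j(\lambda)=\gamma_j\sum_{t>j}w_tp_{j+1,t}(\lambda).$$

The error of $\sum_tw_tx_t$ is $-a(H)x^*-\sum_jb_j(H)\xi_j$. As in Anonymous (2026, Lemma 1), its worst-case risk in any dimension at least two is therefore

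$$\mathfrak R(w)=\frac{D^2}2\max_{[\mu,L]}\lambda a(\lambda)^2+\frac{\sigma^2}2\max_{[\mu,L]}\lambda\sum_j\frac{b_j(\lambda)^2}{B_j}.\tag{5}$$

**Theorem 1 (Value of arbitrary outputs).** *For every horizon and all prescribed positive rates and batch sizes,*

$$\boxed{V_\infty=\min\Big\{\mathfrak R(w):w\in\mathbb R^{T+1},\ \sum_tw_t=1\Big\}.}$$

**The convex benchmark.** Assume (3), and take a noiseless one-dimensional instance of curvature $\lambda$ with $|x^*|=D$. Every convex average has loss at least $D^2\lambda p_T(\lambda)^2/2$. Under (4), the choice $\lambda=\mu$ gives $(D^2/M)S^{-2\tau+o(1)}$. Convex averaging thus needs $\tau\ge1$ to reach $V_{\rm stat}$. For $\mu=0$, the choice $\lambda=1/(2M)$ gives $(1+o(1))D^2/(4eM)$.

## 4 Sharp laws in high dimension

### 4.1 The error exponent

Set $\alpha(\tau)=1$ for $\tau\ge2/\pi$. On $[0,2/\pi]$, define $\alpha$ by the cycloid

$$\tau=\frac{1-\cos2\psi}{\pi},\qquad\alpha=\frac{2\psi+\sin2\psi}{\pi},\qquad0\le\psi\le\frac\pi2.\tag{6}$$

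**Theorem 2 (Cycloid law).** *Assume (3), (4) and $d/\log S\to\infty$, where $d=\infty$ is allowed. Then*

$$\boxed{V_d=\frac{D^2}{M}\,S^{-2\alpha(\tau)+o(1)}.}$$

*Fixed signed weights attain the upper bound.*

At $\tau=1/\pi$, for example, the optimal exponent is $\frac12+\frac1\pi\approx0.82$. Convex averaging has exponent at most $0.32$.

**Why a cycloid appears.** Noiseless gradient flow extends analytically to complex time. The substitution $s=M/\sin\zeta$ maps the line $\operatorname{Re}\zeta=\pi/2$ to the observed times. It maps $\operatorname{Re}\zeta=0$ to imaginary times, where the flow preserves distances. Moving a contour between these lines trades initialization error for noise. For $\tau\le2/\pi$, the saddle point gives the exponent $\min_{0<\psi\le\pi/2}(2\psi/\pi+\tau\cot\psi)$, which is (6). A harmonic majorant on the same strip gives the matching lower bound.

### 4.2 Leading constants

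**Theorem 3 (Sharp minimax constants).** *Assume (3).*

*(a) If rates and batch sizes are constant within each run, and (4) holds with $\tau>2/\pi$, then*

$$\boxed{V_\infty\sim\frac{\sigma^2}{2\mu N}\Big(1-\frac2{\pi\tau}\Big)^{-1}.}$$

*(b) If $\mu=0$, then*

$$\boxed{V_\infty\sim\frac{\pi D^2}{16\,M\log S}.}$$

In (a), the risk equals the statistical error of the samples left after the first $\frac2\pi\log S/(\gamma\mu)$ updates. Part (b) concerns the variance-bounded class of Anonymous (2026). There, the best output improves on the convex benchmark by the factor $\frac4{\pi e}\log S$.

## 5 The value of feedback in finite dimension

By (5), fixed weights gain nothing from a small dimension $d\ge2$. An adaptive output can do better, because it only needs to cancel the eigenvalues that are present. Define

$$\tau_*(\delta)=\frac2\pi\Big(\sum_{j\in\mathbb Z}e^{-\pi^2\delta j^2}\Big)^{-2},\qquad\tau_*(0)=0,\quad\tau_*(\infty)=\frac2\pi.\tag{7}$$

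For $c\in\mathbb R^T$, set $c_{-1}=c_T=0$ and $\operatorname{TV}(c)=\sum_{t=0}^T|c_t-c_{t-1}|$. Given $W\ge2$, *constrained extrapolation* returns $\sum_{t<T}\gamma_t\widehat c_tx_t$, where

$$\widehat c\in\arg\min\Big\{\Big\|\sum_{t<T}c_t(x_t-x_{t+1})\Big\|:\ \sum_{t<T}\gamma_tc_t=1,\ \operatorname{TV}(c)\le\frac WM\Big\}.\tag{8}$$

**Theorem 4 (Burn-in threshold by dimension).** *Assume (3), (4) and $d/\log S\to\delta\in[0,\infty]$. The following hold for all sufficiently late settings in the sequence.*

*(a) If $\tau>\tau_*(\delta)$, constrained extrapolation has risk at most $C\chi V_{\rm stat}$ on every instance of dimension at most $d$, for some $W,C$ depending only on $\tau,\delta$.*

*(b) If $\tau<\tau_*(\delta)$, then $V_d\ge S^{\epsilon}V_{\rm stat}$ for some $\epsilon>0$ depending only on $\tau,\delta$.*

| $d/\log S$ | 0.1 | 0.25 | 0.5 | 1 | $\infty$ |
|---|---|---|---|---|---|
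| Threshold $\tau_*$ | 0.2000 | 0.4653 | 0.6187 | 0.6365 | 0.6366 |

Table 1: Values of (7). The threshold for fixed signed weights is $2/\pi$ in every dimension $d\ge2$.

**Each cancelled eigenvalue costs training time.** The factor $(\zeta-\lambda)/(\zeta+\lambda)$ cancels curvature $\zeta$ and has modulus one on the imaginary axis. Realizing it with bounded weights uses a learning-rate sum of $2/\zeta$. A few eigenvalues near $\mu$ therefore cost $2d/\mu$, in agreement with $\tau_*(\delta)\sim2\delta$ as $\delta\to0$. Nearby eigenvalues can share factors. Appendix E shows that the most expensive configuration leads to a Zolotarev function, which produces the theta series.

## 6 Discussion and implications

Take $\gamma_t=1/L$, equal batches and $\kappa=L/\mu$. In high dimension, the burn-in is $\kappa\log S$ updates for convex averaging and $\frac2\pi\kappa\log S$ for the best output. At a fixed sample budget, post-processing thus raises the largest statistically efficient batch size by the factor $\pi/2$ and no more. Accelerated updates need only $O(\sqrt\kappa\log S)$ steps (Ghadimi & Lan, 2013). In high dimension and regime (3), no treatment of the checkpoints recovers that speedup.

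Feedback gives a large gain when $d$ is small relative to $\log S$. At $d=\log S$, it changes the threshold by less than $0.03\%$.

Theorems 2–4 are asymptotic, and their error terms may decay slowly. We do not determine the exponent below the threshold for $0<\delta<\infty$, or leading constants in finite dimension. The sharp laws also exclude rates above $1/L$, bounded condition numbers and random sample Hessians.

## GUIDE TO CLAIMS AND PROOFS

**Exact value.** Appendix A proves Theorem 1 and fixes the normalization used afterwards.

**Upper bounds.** Appendix B covers Theorems 2 and 3. Appendix E proves Theorem 4(a).

**Lower bounds.** Appendix C covers Theorem 3. Appendix D covers Theorems 2 and 4(b).

## A ARBITRARY OUTPUTS AND BASIC IDENTITIES

### A.1 Proof of Theorem 1

The noise term at $\lambda=L$ is positive definite in $w_1,\dots,w_T$, so $\mathfrak R$ attains its minimum $v$. Fixed weights give $V_\infty\le v$.

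Replace the two maxima in (5) by averages under finitely supported probability measures $P,P'$ on $[\mu,L]$. The resulting quadratic forms $G$ make up a compact convex set, by Carathéodory's theorem. Sion's minimax theorem gives one pair with $G(w)\ge v$ whenever $\sum_tw_t=1$.

Give each atom of $P$ a noiseless coordinate with $x_i^*=D\sqrt{P_i}$. Give each atom of $P'$ a block of $r$ coordinates with minimizer zero and independent Gaussian noises of variance $\sigma^2P_i'/r$. Fix $\epsilon>0$. For large $r$, with probability at least $1-\epsilon$, the empirical $T\times T$ Gram matrix of the standardized batch noises exceeds $(1-\epsilon)I$ in every block. On this event,

$$F\Big(\sum_tw_tx_t\Big)\ge(1-\epsilon)G(w)\ge(1-\epsilon)v$$

for all real weights of sum one. Since $x_0=0$, these combinations fill the subspace $E=\operatorname{span}(x_1,\dots,x_T)$.

Rotate the instance by an independent Haar orthogonal matrix $U$. The output sees $Ux_0,\dots,Ux_T$ and has loss $F(U^\top\widehat x)$. Condition on the unrotated trajectory and the output's seed. Let $R$ fix $E$ and negate $E^\perp$. Then $UR$ is also Haar and produces the same observations. The conditional risk is therefore

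$$\tfrac12\mathbb E\big[F(U^\top\widehat x)+F(RU^\top\widehat x)\big]\ge\min_EF,$$

because $F$ is convex and the midpoint lies in $E$. Hence $V_\infty\ge(1-\epsilon)^2v$. ∎

### A.2 Normalization

From now on we rescale so that $M=D=1$, which measures risk in units of $D^2/M$. Write $\ell=\log S$. Then

$$\frac{\sigma^2}N=S^{-2},\qquad\sigma^2\sum_t\frac{\gamma_t^2}{B_t}=\chi S^{-2},\qquad\frac L\ell\to\infty.$$

Under (4), $\mu/\ell\to\tau$ and $V_{\rm stat}=1/(2\mu S^2)$.

Telescoping $p_j(z)p_{j,t}(\lambda)$ in $j$ gives

$$a(\lambda)-a(z)=(z-\lambda)\sum_jb_j(\lambda)p_j(z).\tag{A.1}$$

Put $x_-=\max(-x,0)$. Expanding $|1-\gamma z|^2$ and using $\sum_t\gamma_t^2\le1/L$ gives, for complex $z$,

$$|p_t(z)|\le\exp\big((\operatorname{Re}z)_-+|z|^2/(2L)\big).\tag{A.2}$$

Also $|p_t|\le1$ on the disc $|z-L|\le L$. For $\mu>0$, the map

$$\Lambda(z)=\frac{2L\mu z}{2L-\mu+\mu z}$$

sends the right half-plane onto this disc. It satisfies $\Lambda(1)=\mu$, and $\Lambda(z)=(1+o(1))\mu z$ on bounded sets.

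We use the two-constants theorem in the following form. Suppose $f$ is analytic, with $|f|\le C$ on the right half-plane and $|f|\le C\varepsilon$ on a positive interval. Then $|f|\le C\varepsilon^{h}$, where $h$ is the harmonic measure of the interval in the half-plane slit along it.

## B EXPLICIT SIGNED WEIGHTS

### B.1 From continuous time to any stable schedule

For a signed measure $\omega$, write $\widehat\omega(\lambda)=\int e^{-\lambda s}d\omega(s)$ and let $\|\omega\|$ be its total variation.

**Lemma B.1 (Embedding).** *Fix $\epsilon,h>0$. Let $\omega$ be a real measure of mass one on $[0,1-h-\epsilon]$ with $\|\omega\|\le S^{O(1)}$. Let $\rho$ be the density of its convolution with the uniform law on $[0,h]$. There are weights $w_t=\gamma_tc_t$ for $t<T$, and $w_T=0$, of sum one such that, for $0\le\lambda\le L$,*

$$|a(\lambda)|\le(1+o(1))|\widehat\omega(\lambda)|\min\{1,(h\lambda)^{-1}\}+e^{-\epsilon^2L/3},\tag{B.1}$$

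$$\operatorname{TV}(c)\le3\|\omega\|/h,\qquad\sum_t\gamma_tc_t^2\le(1+o(1))\|\rho\|_2^2,\tag{B.2}$$

$$\max(\lambda,\lambda^2)\,\sigma^2\sum_jb_j(\lambda)^2/B_j\le\chi\operatorname{TV}(c)^2S^{-2}.\tag{B.3}$$

*Proof.* We use Poissonization. Let $X_s$ start at $0$, jump from $t$ to $t+1$ at rate $1/\gamma_t$, and stop at $T$. Let $J_t$ be the time at which it leaves state $t$. The density of $J_t$ is $\Pr(X_s=t)/\gamma_t$. For $s\le1-\epsilon$, Chernoff's bound gives

$$\Pr(X_s=T)\le e^{\epsilon L(1-\epsilon)}\prod_t(1+\epsilon L\gamma_t)^{-1}\le e^{-\epsilon^2L/2}.$$

The function $f(s)=\mathbb Ep_{X_s}(\lambda)$ solves $f'=-\lambda f+\lambda p_T(\lambda)\Pr(X_s=T)$. Thus $0\le f(s)-e^{-\lambda s}\le\Pr(X_s=T)$, and

$$\Big|\sum_{t<T}\Pr(X_s=t)p_t(\lambda)-e^{-\lambda s}\Big|\le e^{-\epsilon^2L/2}.$$

Put $\widetilde c_t=\mathbb E\rho(J_t)$. Integrating against $\rho$ shows that $\sum_t\gamma_t\widetilde c_tp_t(\lambda)$ is within $\|\omega\|e^{-\epsilon^2L/2}$ of $\widehat\rho(\lambda)$. Obtain $c$ by dividing $\widetilde c$ by $\sum_t\gamma_t\widetilde c_t=1+o(1)$. This proves (B.1).

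The times $J_t$ increase, and $\rho$ has variation at most $2\|\omega\|/h$. This gives the first part of (B.2). Jensen's inequality gives the second. Finally, telescoping yields $|b_j(\lambda)|\le\gamma_j\|c\|_\infty\min(1,1/\lambda)$, which proves (B.3). ∎

The last term of (B.1), even after multiplication by $L$, is smaller than every power of $1/S$. We omit it below. A point mass $\omega$ at a time in $(1/\tau,1)$ gives convex weights with risk $O(\chi V_{\rm stat})$. The convex threshold is therefore exactly $\tau=1$.

### B.2 A contour integral

**Lemma B.2 (Oscillating weights).** *Fix $m\in(0,1)$. Let $\nu\to\infty$, with $p=\mu m/\nu$ converging to a positive finite limit. Put $\phi_0=\psi+\sin\psi\cos\psi$ if $p=\sin^2\psi\le1$ with $\psi\in(0,\pi/2]$, and $\phi_0=\pi/2$ if $p>1$. There is a real measure $\omega$ of mass one on $[0,m]$ with*

$$\sup_{\lambda\ge\mu}|\widehat\omega(\lambda)|\le e^{-\nu\phi_0+o(\nu)},\qquad\|\omega\|\le e^{\nu(\pi/2-\phi_0)+o(\nu)}.$$

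*If $\lim p>1$, its distribution function is uniformly bounded and converges almost everywhere to a unit step.*

*Proof.* Let $\zeta_0=\psi$ if $p\le1$, and $\zeta_0=\pi/2+i\operatorname{arcosh}\sqrt p$ otherwise. In both cases $\sin^2\zeta_0=p$. With $\beta=\nu^{4/5}$, define

$$A(\lambda)=\frac1i\int_{\operatorname{Re}\zeta=x}\exp\Big(\nu\zeta+m\frac{\mu\cos\zeta-\lambda}{\sin\zeta}+\beta(\zeta-\zeta_0)^2\Big)d\zeta.$$

By Cauchy's theorem, the value does not depend on $x\in(0,\pi/2]$. We use three lines.

*The line $x=\pi/2$.* At $\zeta=\pi/2+iu$, we have $\sin\zeta=\cosh u$, and $\cot\zeta$ is imaginary. The substitution $s=m/\cosh u$ gives $A=\widehat\omega_0$ for a complex measure on $[0,m]$ with $\|\omega_0\|\le e^{\pi\nu/2+O(\beta)}$.

*The limit $x\downarrow0$.* For $\lambda\ge\mu$,

$$\frac{\mu\cos\zeta-\lambda}{\sin\zeta}=-\mu\tan\frac\zeta2-\frac{\lambda-\mu}{\sin\zeta}$$

has nonpositive real part throughout the strip. Hence $|A(\lambda)|\le e^{O(\beta)}$.

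*The line through $\zeta_0$.* Put $\phi(\zeta)=\zeta+p\cot\zeta$. Then $\phi'(\zeta_0)=0$, $\phi''(\zeta_0)=2\cot\zeta_0$ and $\operatorname{Re}\phi(\zeta_0)=\phi_0$. The identity $\operatorname{Re}\cot(x+iu)=\sin2x/(\cosh2u-\cos2x)$ shows that $\operatorname{Re}\phi\le\phi_0$ on this line. Also $\phi'''$ is bounded there. The exponents

$$\nu[\phi(\zeta_0+iv)-\phi(\zeta_0)]\qquad\text{and}\qquad-\nu v^2\cot\zeta_0$$

therefore have nonpositive real parts and differ by $O(\nu|v|^3)$. Replacing the first by the second changes the integral against $e^{-\beta v^2}$, over any set, by $O(\nu/\beta^2)=o(\nu^{-1/2})$. Thus

$$A(0)=(1+o(1))\,e^{\nu\phi(\zeta_0)}\sqrt{\pi/(\beta+\nu\cot\zeta_0)}.$$

The measure $\omega=\operatorname{Re}(\omega_0/A(0))$ satisfies both bounds.

Suppose $\lim p>1$, so the first and third lines coincide. The preimage of $[0,s]$ consists of two half-lines. The integral of $e^{-qv^2}$ over a half-line is $O(|q|^{-1/2})$ uniformly for $\operatorname{Re}q>0$. This bounds the distribution function. The Gaussian factor makes the variation of $\omega$ outside any fixed neighborhood of $m/\sqrt{\lim p}$ tend to zero. ∎

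### B.3 Upper bounds in Theorems 2 and 3

**Theorem 2.** Take $m=1-2\epsilon$, $h=\epsilon$ and $\nu=2\ell/\pi$. Then $\nu\phi_0=(\alpha(m\tau)+o(1))\ell$. Lemmas B.1 and B.2 bound both terms of (5) by $S^{-2\alpha(m\tau)+o(1)}$. Let $\epsilon\downarrow0$.

**Theorem 3(a).** Take $m=2/(\pi\tau)+\epsilon$ and $h=1-m-\epsilon$. Take $\nu=(1+\epsilon')2\ell/\pi$, with $\epsilon'>0$ small enough that $\lim p>1$. The initialization term is at most $S^{-2-2\epsilon'+o(1)}=o(V_{\rm stat})$. Bounded convergence of the distribution function gives $\|\rho\|_2^2\to1/h$.

Here $\gamma=1/T$ and $B=N/T$. The sequence $\lambda b_j(\lambda)$ is a convolution of $w$ with geometric probabilities. Young's inequality and (B.2) give

$$\lambda^2\sum_jb_j(\lambda)^2\le\sum_tw_t^2\le\frac{1+o(1)}{Th}.$$

The noise term is thus at most $(1+o(1))V_{\rm stat}/h$. Let $\epsilon\downarrow0$.

**Theorem 3(b).** Take $m=1-2\epsilon$, $h=\epsilon$, $\nu=(1-\epsilon)2\ell/\pi$ and $\beta=\nu^{4/5}$. Define

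$$A(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\pi/2}e^{\nu\zeta+\beta\zeta^2-m\lambda/\sin\zeta}\,\frac{\cos\zeta}{\sin^{3/2}\zeta}\,d\zeta.$$

As before, $A=\widehat\omega_0$ for a measure on $[0,m]$ with $\|\omega_0\|\le S^{1-\epsilon+o(1)}$. Insert the Laplace transform

$$v^{-3/2}e^{-m\lambda/v}=\int_0^\infty e^{-vt}\,\frac{\sin(2\sqrt{m\lambda t})}{\sqrt{\pi m\lambda}}\,dt$$

at $v=\sin\zeta$. Exchange the integrals, move the inner contour to the imaginary axis, and put $\sin\zeta=iy$. This gives

$$A(\lambda)=\int_0^\infty\frac{\sin(2\sqrt{m\lambda t})}{\sqrt{\pi m\lambda}}\,q(t)\,dt,\qquad q(t)=\frac1{2\pi}\int_{\mathbb R}e^{-ity+i\nu\operatorname{arsinh}y-\beta\operatorname{arsinh}^2y}\,dy.$$

The function $r\mapsto\sqrt\beta\,q(\nu+\sqrt\beta r)$ has Fourier transform

$$G(x)=\exp\big(i\nu(\operatorname{arsinh}y-y)-\beta\operatorname{arsinh}^2y\big),\qquad y=x/\sqrt\beta.$$

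Since $\nu\beta^{-3/2}\to0$, the functions $G,G',G''$ converge pointwise to $e^{-x^2}$ and its derivatives. They are dominated by $C(1+x^4)e^{-\operatorname{arsinh}^2x}$, so they also converge in $L^2$. By Plancherel and Cauchy–Schwarz, the rescaled $q$ converges to a Gaussian density in $L^1((1+|r|)dr)$.

It follows that $\|q\|_1\to1$ and $A(0)\sim2\sqrt{\nu/\pi}$. Hence $\omega=\operatorname{Re}(\omega_0/A(0))$ satisfies

$$\sup_{\lambda\ge0}\lambda\,\widehat\omega(\lambda)^2\le\frac{1+o(1)}{4m\nu}.$$

Lemma B.1 gives risk at most $(1+o(1))/(8m\nu)+S^{-2\epsilon+o(1)}$. Letting $\epsilon\downarrow0$ gives the constant $\pi/16$. ∎

## C A HARMONIC MAJORANT AND THE LEADING CONSTANTS

### C.1 The majorant

Fix $\tau=\frac2\pi\sin^2\psi$ with $0\le\psi<\pi/2$. On the strip $0\le\operatorname{Re}\theta<\pi/2$, put

$$z(\theta)=\frac2\pi\Big(\cos\theta-\frac{\cos^2\psi}{\cos\theta}\Big),\qquad U(\theta)=\frac2\pi\operatorname{Re}\big(\theta+\cos^2\psi\,\tan\theta\big).$$

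Note that $z(\psi)=0$ and $U(\psi)=\alpha(\tau)$.

**Lemma C.1.** *Let $u$ be subharmonic on $\mathbb C$ and let $\eta\ge0$. Suppose $u\le1+(\operatorname{Re}z)_-+\eta$ for $|z|\le R$, and $u\le\eta$ on $[\tau,R]$. Then*

$$u(z(\theta))\le U(\theta)+\eta+\varepsilon_R(\theta),$$

*where $\varepsilon_R$ does not depend on $u$ or $\eta$ and tends to zero uniformly on compact subsets of the strip as $R\to\infty$.*

*Proof.* Consider the subharmonic function $v=u\circ z-U-\eta$ on the part of the open strip where $|z(\theta)|<R$.

On the left edge, $z\ge\tau$ and $U=0$. On the right edge, $z$ is imaginary and $U=1$. So $v\le0$ on both edges.

Inside the strip, $\operatorname{Re}\cos\theta>0$, so $(\operatorname{Re}z)_-\le\frac2\pi\cos^2\psi\operatorname{Re}\sec\theta$. Moreover $|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1$. Hence $v\le2$ throughout.

The remaining boundary lies within $O(1/R)$ of $\pi/2$, or at $|\operatorname{Im}\theta|\ge\log R-O(1)$. Its harmonic measure tends to zero uniformly on compact subsets. The maximum principle completes the proof. ∎

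### C.2 Lower bound in Theorem 3(b)

Let $w$ minimize $\mathfrak R$ and put $r=2V_\infty$. By Theorem 1, $\lambda a(\lambda)^2\le r$ on $[0,L]$. The noise term at $\lambda=1$ and Cauchy–Schwarz give $\sum_j|b_j(1)|\le S\sqrt r$. Define

$$u(z)=\ell^{-1}\log\big(|\ell z|^{1/2}|a(\ell z)|/\sqrt r\big).$$

Then $u\le0$ on $[0,L/\ell]$. By (A.1) and (A.2), $u\le1+(\operatorname{Re}z)_-+o(1)$ on bounded sets.

Apply Lemma C.1 with $\psi=0$. On the half-disc $|\theta|\le1$, $\operatorname{Re}\theta\ge0$, it gives $u\circ z-U\le o(1)$. This difference is nonpositive on the diameter. The maximum principle therefore improves the bound to $o(1)|\theta|$.

Now put $\theta=y/\ell$ and consider the odd analytic function

$$\Phi(y)=\sqrt{\frac{2\ell}{\pi r}}\,\frac{\sin\theta}{\sqrt{\cos\theta}}\;a(\ell z(\theta)).$$

We have $\log|\Phi(y)|=\ell u(z(\theta))\le\frac4\pi|\operatorname{Re}y|+o(1)$ on bounded sets. These functions form a normal family. Every limit is entire, has exponential type at most $4/\pi$, and is bounded by one on the imaginary axis. Bernstein's inequality bounds its derivative at zero by $4/\pi$.

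Since $\Phi'(0)=\sqrt{2/(\pi\ell r)}$, we obtain $\liminf\ell r\ge\pi/8$. ∎

### C.3 Lower bound in Theorem 3(a)

Let $w$ minimize $\mathfrak R$. Define $\rho(s)=T\mu\,b_{\lfloor Ts\rfloor}(\mu)$ on $[0,1)$. The noise term at $\lambda=\mu$ gives

$$V_\infty\ge V_{\rm stat}\|\rho\|_2^2.$$

The upper bound shows that $\|\rho\|_2$ is bounded and that $|a|\le C/(\mu S)$ on $[\mu,L]$. Pass to any subsequence along which $\rho$ converges weakly to some $\rho_\infty$. By (A.1),

$$f(z):=\mu\sum_jb_j(\mu)(1-z/T)^j=\mu\,\frac{a(\mu)-a(z)}{z-\mu}.$$

The first form shows that $f\to\widehat\rho_\infty$ pointwise and that $|f|\le\|\rho\|_1\le C$ on the disc $|z-L|\le L$. The second shows that $f(0)\to1$ and that $|f|\le2C/S$ on $[\mu+1,L]$.

Apply the two-constants theorem to $f\circ\Lambda$. The relevant interval is $[y_0,y_1]$, with $y_0\to1$ and $y_1\to\infty$. A slit $[y,\infty)$ has harmonic measure $\frac2\pi\arcsin(x/y)$ at $x\in(0,y)$. The interval therefore has harmonic measure at least $\frac2\pi[\arcsin(x/y_0)-\arcsin(x/y_1)]$. Evaluating at $x=\Lambda^{-1}(\lambda)\sim\lambda/\mu$ yields

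$$|\widehat\rho_\infty(\lambda)|\le2Ce^{-m_0\lambda}\quad(\lambda>0),\qquad m_0=\frac2{\pi\tau}.$$

By Phragmén–Lindelöf in two quadrants, $e^{m_0z}\widehat\rho_\infty(z)$ is bounded on the right half-plane. By Paley–Wiener, $\rho_\infty$ is supported on $[m_0,1]$. Its integral is one, so $\|\rho_\infty\|_2^2\ge1/(1-m_0)$. Weak lower semicontinuity of the norm finishes the proof. ∎

## D LOWER BOUNDS IN FINITE DIMENSION

### D.1 Two objectives with nearly the same trajectory

Fix $n=O(\ell)$ curvatures $\lambda_i\in[\mu,\bar\lambda]$, with $\bar\lambda=O(\ell)$. Take $H=\operatorname{diag}(\lambda_i)$ and $x^*=(2\sqrt n)^{-1}(1,\dots,1)$. Let $y_t$ be the noiseless iterates, and define

$$E=\min_{\sum_tw_t=1}\Big\{\Big\|\sum_tw_t(y_t-x^*)\Big\|+\frac{\|w\|_1}S\Big\}.\tag{D.1}$$

Then $1/S\le E\le1/2+1/S$.

**Lemma D.1.** *Under (3) and (4), $V_n\ge E^2S^{-o(1)}$.*

*Proof.* Write both norms in (D.1) as maxima over their dual balls, and exchange minimum and maximum. The inner minimum over $w$ is finite only when all coefficients of $w$ agree. This gives a vector $v$ with $\|v\|\le1$ for which

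$$\varphi(x)=\langle v,x-x^*\rangle-E$$

satisfies $|\varphi(y_t)|\le1/S$ for all $t$. After a small perturbation, $v\ne0$ and $|\varphi(y_t)|\le2/S$.

Compare $F$ with $F_1=F+\frac\eta2\varphi^2$, where $\eta\|v\|=(4n+\chi)^{-1/2}$. The Hessian of $F_1$ lies between $\mu I$ and $(\bar\lambda+1)I$, and $\nabla F_1(x^*)=-\eta Ev$. The distance $\Delta$ between the two minimizers satisfies

$$\frac E{(\bar\lambda+1)\sqrt{4n+\chi}}\le\Delta\le\frac E\mu.$$

So $F_1-\min F_1$ is eventually admissible.

Give both instances the noise $\mathcal N(0,\sigma^2I/n)$. Under $F$, the variable $\varphi(x_t)$ has mean $\varphi(y_t)$ and variance at most $\chi/(nS^2)$. The chain rule for relative entropy gives

$$\mathrm{KL}=\sum_{t<T}\frac{nB_t}{2\sigma^2}\,\eta^2\|v\|^2\,\mathbb E\varphi(x_t)^2\le\frac12.$$

By Pinsker's inequality, the trajectory laws have total variation distance at most $1/2$. At every point, the two objective gaps sum to at least $\mu\Delta^2/4$. One of the two risks is therefore at least $\mu\Delta^2/16\ge E^2S^{-o(1)}$. ∎

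### D.2 Zolotarev curvatures

A *product of degree $n$* is a function

$$P(z)=\prod_{i=1}^n\frac{1-r_iz}{1+r_iz},\qquad r_i>0.$$

Its *delay* is $2\sum_ir_i$. For $0<k<1$, let $K,K'$ be the complete elliptic integrals of the first kind with moduli $k$ and $k'=\sqrt{1-k^2}$.

We use Zolotarev's classical theorem (Wachspress, 1963; Beckermann & Townsend, 2017). Exactly one product $Z$ of degree $n$ attains its maximum modulus $\varepsilon_n$ on $[1,1/k]$ at $n+1$ points with alternating signs. It satisfies

$$r_i=\operatorname{dn}\Big(\frac{(2i-1)K'}{2n},k'\Big),\qquad e^{-\pi nK/K'}\le\varepsilon_n\le2e^{-\pi nK/K'}.\tag{D.2}$$

Jacobi's identity $K=\frac\pi2(\sum_je^{-\pi j^2K'/K})^2$ gives

$$1/K=\tau_*\big(K'/(\pi K)\big).\tag{D.3}$$

The harmonic measure of $[1,1/k]$ in the slit right half-plane is $h(z)=\operatorname{Re}\operatorname{sn}^{-1}(z,k)/K$. Near zero, $h(z)=\operatorname{Re}z/K+O(|z|^3)$.

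Fix $\delta'\in(0,\infty)$, choose $k$ with $K'/K=\pi\delta'$, and put $n=\lfloor\delta'\ell\rfloor$. Then $1/S\le\varepsilon_n\le O(1/S)$. Let $z_i$ be the zeros of $Z$, and use the curvatures $\lambda_i=\Lambda(z_i)$ in (D.1). For a minimizer $w$, set

$$f(z)=\frac{a(\Lambda(z))}{ES}.$$

**Lemma D.2.** *Uniformly on the right half-plane, $|f(z)|\le S^{-h(z)+o(1)}$.*

*Proof.* By (D.1), $|f|\le1$ on the half-plane and $|f(z_i)|\le2\sqrt n/S$.

Let $Z_i$ be $Z$ with its $i$th factor removed. The function $t\mapsto\log|Z_i(e^t)|$ is a sum of translates of $\log|\tanh(t/2)|$. It is therefore concave on intervals free of zeros. At the two alternation points adjacent to $z_i$, we have $|Z_i|\ge|Z|=\varepsilon_n$. Hence $|Z_i(z_i)|\ge1/S$.

The interpolant $I=\sum_if(z_i)Z_i/Z_i(z_i)$ thus satisfies $|I|\le2n^{3/2}\max_i|Z_i|$. The difference $f-I$ is bounded by $1+2n^{3/2}$ and vanishes at every $z_i$. The maximum principle gives $|f-I|\le(1+2n^{3/2})|Z|$.

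The two-constants theorem gives $|Z|\le\varepsilon_n^h$. Outside the disc $|z-z_i|<1/\ell$, we have $|Z_i|\le O(\ell)|Z|$. Inside it, the maximum principle and uniform continuity of $h$ give the same bound $|Z_i|\le S^{-h+o(1)}$. Combining these estimates proves the lemma. ∎

### D.3 Proof of Theorem 4(b)

Choose $\delta'<\delta$ with $\tau<\tau_*(\delta')=1/K$. Then $n\le d$ eventually. On bounded subsets of the left half-plane, (A.2) gives $\ell^{-1}\log|f|\le\tau(\operatorname{Re}z)_-+o(1)$. Combine this with Lemma D.2, and average over a circle of small fixed radius $\varrho$ about zero:

$$\ell^{-1}\log f(0)\le\frac\varrho\pi\Big(\tau-\frac1K\Big)+O(\varrho^3)+o(1).$$

The right side is eventually at most $-\epsilon$ for some $\epsilon>0$. Since $f(0)=1/(ES)$, we get $E\ge S^{-1+\epsilon}$. Lemma D.1 gives $V_d\ge S^{-2+2\epsilon-o(1)}\ge S^\epsilon V_{\rm stat}$. ∎

### D.4 Lower bound in Theorem 2

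For $\tau\ge2/\pi$, use $E\ge1/S$ in Lemma D.1.

Otherwise fix $\tau'\in(\tau,2/\pi)$ and a large $R$. Choose $\delta'$ so large that $\tau/k>R$. Again $n\le d$ eventually. Put $u(z)=\ell^{-1}\log|a(\ell z)/E|$.

By (A.2), $u\le1+(\operatorname{Re}z)_-+o(1)$ for $|z|\le R$. By Lemma D.2, $u\le o(1)$ on $[\tau',R]$. Lemma C.1, with parameter $\tau'$ and at $\theta=\psi$, yields

$$\ell^{-1}\log(1/E)=u(0)\le\alpha(\tau')+\varepsilon_R(\psi)+o(1).$$

Apply Lemma D.1, then let $R\to\infty$ and $\tau'\downarrow\tau$. ∎

## E ATTAINING THE THRESHOLD WITH FEEDBACK

### E.1 The delay needed for $d$ eigenvalues

**Lemma E.1.** *For any nodes $\lambda_1,\dots,\lambda_d\ge1$, some product $P$ with zeros in $(1,\infty)$ has $|P(\lambda_j)|\le1/S$ for all $j$ and delay at most $\ell\,\tau_*(d/\ell)+3$.*

*Proof.* **1. A product of least delay interlaces with the nodes.** Minimize the delay over $r\in[0,\infty)^d$ subject to the constraints at the nodes. Placing zeros at the nodes is feasible, so a minimizer exists. Let $\zeta_1\le\dots\le\zeta_n$ be its finite zeros and put $\zeta_0=0$. Call a node active if $|P|=1/S$ there. We claim that each interval $(\zeta_{i-1},\zeta_i)$ contains an active node.

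If this fails for $i=1$, moving $\zeta_1$ slightly to the right preserves feasibility and lowers the delay.

If it fails for $i\ge2$, write the two adjacent factors as $(1-g)/(1+g)$, where

$$g(z)=\frac{(r_{i-1}+r_i)z}{1+r_{i-1}r_iz^2}.$$

At every active node, $0<g<1$. Decrease $r_{i-1}r_i$ slightly while keeping $r_{i-1}+r_i$ fixed. This preserves the delay and makes every constraint slack. The delay can then be lowered, a contradiction.

The minimizer therefore belongs to the class $\mathcal P$ of products of degree $n\le d$ that admit points

$$1\le y_1<\zeta_1<y_2<\dots<y_n<\zeta_n,\qquad|P(y_i)|\ge1/S.$$

**2. The largest delay in $\mathcal P$ belongs to a Zolotarev product.** Include the empty product in $\mathcal P$. The class is then compact in the coordinates $r\in[0,1]^d$. Indeed, zeros that escape to infinity drop out, and the lower bounds preserve strict interlacing of the others.

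Take a member of largest delay. Choose $y_1=1$, and let each other $y_i$ maximize $|P|$ between consecutive zeros. Under a variation $\dot r$, the delay has derivative $2Q(0)$ and $\log|P(y)|$ has derivative $-2yQ(y^2)$, where

$$Q(x)=\sum_{i=1}^n\frac{\dot r_i}{1-r_i^2x}.$$

The $r_i$ are distinct, so the numerator of $Q$ can be any polynomial of degree below $n$. Suppose $|P(y_j)|>1/S$ for some $j$. Prescribe $Q(0)=1$ and $Q(y_i^2)=-1$ for $i\ne j$. A small step in this direction stays in $\mathcal P$ and increases the delay, which is impossible.

Thus $|P(y_i)|=1/S$ for every $i$. Beyond $\zeta_n$, the modulus increases to one and equals $1/S$ at one point, which we call $1/k$. So $P$ is the Zolotarev product on $[1,1/k]$, with $\varepsilon_n=1/S$.

**3. Its delay.** By (D.2), $\ell\le\pi nK/K'\le\ell+\log2$. By (D.3) and monotonicity of $\tau_*$, we have $1/K\le\tau_*(d/\ell)$. On $[0,K']$, the function $\operatorname{dn}(\cdot,k')$ is monotone, lies in $[0,1]$ and has integral $\pi/2$. Comparing its Riemann sum with the integral gives

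$$2\sum_ir_i\le\frac{\pi n}{K'}+2\le\frac{\ell+\log2}K+2\le\ell\,\tau_*(d/\ell)+3.\qquad∎$$

### E.2 Realizing a product in finite time

We use the one-variable case of Hörmander (1990, Theorem 4.4.2). If $\Phi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial u=g$ has a solution with

$$\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.$$

**Lemma E.2.** *Let $P$ be a product with zeros in $[4,\infty)$ and delay at most $m\le1$. For each $\epsilon\in(0,1)$, there is a real measure $\omega$ of mass one on $[0,m+4\epsilon]$ with $\|\omega\|\le C_\epsilon$ and $|\widehat\omega(\lambda)|\le C_\epsilon|P(\lambda)|$ for all $\lambda\ge0$. The constant depends only on $\epsilon$.*

*Proof.* Put $\varphi=\log|P|$ on the right half-plane and $\varphi=m|\operatorname{Re}z|$ on the left. Both expressions vanish on the imaginary axis. The jump of $\partial_x\varphi$ at $iy$ is

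$$m-\sum_i\frac{2\zeta_i}{\zeta_i^2+y^2}\ge0.$$

Hence $\varphi$ is subharmonic. It is also $2$-Lipschitz on $\operatorname{Re}z\le2$.

Fix a smooth function $\eta$ supported in the unit disc and equal to one near zero. Solve $\bar\partial u=\bar\partial\eta$ with weight $\Phi=2\varphi+2\log|z|$. The function $f=\eta-u$ is entire. The singular weight forces $u(0)=0$, so $f(0)=1$. With an absolute constant $C$,

$$\int|f|^2e^{-2\varphi}(1+|z|^2)^{-3}\le C.$$

In particular, $f/P$ is analytic on the right half-plane. Apply the mean-value inequality on unit discs, to $f/P$ when $\operatorname{Re}z\ge1$ and to $f$ otherwise. This gives $|f(z)|\le C(1+|z|)^3e^{\varphi(z)}$.

Now $f_1(z)=f(z)\big((1-e^{-\epsilon z})/(\epsilon z)\big)^4$ satisfies

$$|f_1(z)|\le C_\epsilon(1+|z|)^{-1}e^{\varphi(z)+4\epsilon(\operatorname{Re}z)_-}.$$

By Paley–Wiener, $f_1$ is the Laplace transform of a function on $[0,m+4\epsilon]$ with $L^2$ norm at most $C_\epsilon$. Its real part is the density of the required measure. ∎

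### E.3 Proof of Theorem 4(a)

Choose $m>\tau_*(\delta)/\tau$ and $\epsilon>0$ with $m+6\epsilon\le1$. Fix an instance of dimension at most $d$, and apply Lemma E.1 to the eigenvalues of $H/\mu$. For late settings, uniformly over instances, $P(z/\mu)$ has delay at most $m$ and zeros above $4$.

Apply Lemma E.2, and then Lemma B.1 with $h=\epsilon$. We obtain a deterministic vector $c^\circ$ that is feasible for (8) with $W=3C_\epsilon/\epsilon$. Write $x_c=\sum_t\gamma_tc_tx_t$. Equations (B.1) and (B.3) give

$$\mathbb E\|\nabla F(x_{c^\circ})\|^2\le C\chi S^{-2}.\tag{E.1}$$

The vector $c^\circ$ depends on $H$ and is used only for comparison.

Since $\nabla F$ is affine, every feasible $c$ satisfies

$$\sum_tc_t(x_t-x_{t+1})=\nabla F(x_c)+\sum_tc_t\gamma_t\xi_t.$$

Let $\Xi=\max_t\|\sum_{j<t}\gamma_j\xi_j\|$. Summation by parts bounds the norm of the last sum by $W\Xi$, simultaneously for all feasible $c$. Optimality of $\widehat c$ therefore gives

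$$\|\nabla F(x_{\widehat c})\|\le\|\nabla F(x_{c^\circ})\|+2W\Xi.$$

Doob's inequality gives $\mathbb E\Xi^2\le4\chi S^{-2}$. Combining this with (E.1) and $F\le\|\nabla F\|^2/(2\mu)$, we conclude that

$$\mathbb EF(x_{\widehat c})\le\frac{C'\chi}{2\mu S^2}=C'\chi V_{\rm stat}.\qquad∎$$
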